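\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}\newtheorem{remark}{Remark}

\newcommand{\bq}{\mathbf{q}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\tbphi}{\tilde{\boldsymbol{\phi}}}
\newcommand{\tbpsi}{\tilde{\boldsymbol{\psi}}}
\newcommand{\mcC}{\mathcal{C}}
\newcommand{\mcG}{\mathcal{G}}
\newcommand{\mcN}{\mathcal{N}}
\newcommand{\mcP}{\mathcal{P}}
\newcommand{\mcR}{\mathcal{R}}
\newcommand{\mcS}{\mathcal{S}}
\newcommand{\bmcP}{\bar{\mathcal{P}}}

\title{Natural Gas Flow Equations:\\ Uniqueness from a Single Cut}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Operating a natural gas network (GN) calls for solving the nonlinear equations that tie its steady-state flows to its pressures. Singh and Kekatos showed that these equations have at most one solution, even on meshed networks with compressors. Their proof, like later ones, locates a cycle or path along which two candidate flows are ordered, and then tracks pressures along it. This work gives a one-paragraph argument that needs neither step. Take the set of nodes where one solution has higher pressure than the other. No compressor crosses the boundary of this set, and every pipe that does carries more gas outwards under the first solution, which violates conservation of mass. The argument applies to any topology and any number of fixed-pressure nodes. A short proof is also provided for the companion result on the exactness of a mixed-integer second-order cone program (MI-SOCP) relaxation.
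\end{abstract}

\section{Introduction}
Natural gas reaches homes, industry, and power plants through pipeline networks, in which friction lowers the pressure and compressors restore it. The steady state of such a network is described by the \emph{gas flow} (GF) equations. A computed solution of these equations can be taken as the state of the network only if no other solution exists. Uniqueness also lets an operator declare an instance infeasible when a solver returns a non-physical solution~\cite{SSGZ}.

Without compressors, uniqueness is classical~\cite{BD}. It follows from the strict convexity of an energy function, and the same holds when compressors add a constant to the squared pressure~\cite{VMC}. This argument does not carry over to compressors that multiply the pressure and lie on cycles. For those, reference~\cite{DVMC} obtains uniqueness within a monotonicity domain.

Singh and Kekatos removed the latter restriction~\cite[Th.~1]{SK1}. Their proof combines a decomposition of circulations into consistently oriented cycles, an induction around one cycle, and a recursion over cycles that approach the reference node. Two more lemmas on paths extend the result to several fixed-pressure nodes~\cite[Th.~2]{SK2}. Reference~\cite{SSGZ} adapts the same proof to non-ideal gases. A second route derives uniqueness from a monotonicity theorem~\cite[Sec.~VI-A]{MVZ}, which extends that of~\cite{VMC}. The argument of~\cite{VMC} grows a nested sequence of node sets, balances mass over each of them, extracts a path along which the two flows are ordered, and compares pressures along this path.

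This work makes two contributions. First, Section~\ref{sec:unique} proves the uniqueness theorems of~\cite{SK1} and~\cite{SK2} by balancing mass over a single, explicit set of nodes. The proof is self-contained, and involves no flow decomposition, induction, or recursion. Second, Section~\ref{sec:cr} gives a short proof of the exactness result~\cite[Th.~2]{SK1}. The theorems themselves are not new. Neither is the device of summing over the coordinates where one solution exceeds another, which belongs to the theory of inverse monotone maps; see~\cite{BGH} for its use in demand systems, and~\cite{Rheinboldt} for the related theory of nonlinear networks. The observation made here is that compressors cannot cross the resulting cut, so that this device settles the GF problem directly. We are not aware of this proof in the GN literature.

\emph{Notation}: Vectors are set in boldface and sets in calligraphic letters. Inequalities between vectors hold entrywise, and $[x]_+:=\max\{x,0\}$.

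\section{Gas Flow Problem}\label{sec:model}
We adopt the model of~\cite{SK1}, \cite{SK2}. A GN is a finite directed graph $\mcG=(\mcN,\mcP)$, possibly with parallel edges. Paths, cycles, and connectivity disregard edge directions, and $\mcG$ is connected. Node $n$ has injection $q_n$ and squared pressure $\psi_n$, called pressure for short. Edge $\ell=(m,n)$ carries a signed flow $\phi_\ell$ from $m$ to $n$. Mass is conserved at every node:
\begin{equation}\label{eq:mc}
q_n=\sum_{\ell=(n,k)\in\mcP}\phi_\ell-\sum_{\ell=(k,n)\in\mcP}\phi_\ell .
\end{equation}
The edges are split into the ideal compressors $\mcP_a$ and the lossy pipes $\bmcP_a$. A lossy pipe $\ell=(m,n)$ with friction parameter $a_\ell>0$ obeys the Weymouth equation
\begin{equation}\label{eq:wey}
\psi_m-\psi_n=a_\ell\phi_\ell|\phi_\ell| .
\end{equation}
Its flow is thus a strictly increasing function of its pressure drop. Reversing a lossy pipe and negating its flow preserves \eqref{eq:mc} and \eqref{eq:wey}, so lossy pipes can be oriented at will. A compressor $\ell=(m,n)$ with ratio $\alpha_\ell>0$ obeys
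\begin{equation}\label{eq:comp}
\psi_n=\alpha_\ell\psi_m,\qquad \phi_\ell\geq 0 .
\end{equation}

\begin{definition}
Let $\mcR\subseteq\mcN$ be a non-empty set of reference nodes. The pressures on $\mcR$ and the injections outside $\mcR$ are given, while the injections on $\mcR$ are free. The GF problem is
\begin{equation}\label{eq:G1}
\mathrm{find}~(\bphi,\bpsi)\quad\mathrm{s.to}~~\eqref{eq:mc},\eqref{eq:wey},\eqref{eq:comp},~\bpsi\geq\mathbf{0}.\tag{G1}
\end{equation}
\end{definition}

When $\mcR=\{r\}$, adding \eqref{eq:mc} over all nodes fixes $q_r=-\sum_{n\neq r}q_n$, and \eqref{eq:G1} is the problem studied in~\cite{SK1}.

Two ideal compressors in parallel can share their total flow arbitrarily~\cite[Remark~1]{SK1}. Uniqueness of the compressor flows therefore needs a condition, which we take from~\cite{SSGZ}.

\begin{assumption}\label{as:ideal}
No cycle, and no path joining two distinct reference nodes, consists only of ideal compressors.
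\end{assumption}

This places no restriction on the setting of~\cite[Th.~1]{SK1}. There, every ideal compressor feeds an auxiliary node whose only other edge is a lossy pipe with the same flow; see Section~II and the proof of Lemma~2 in~\cite{SK1}. A cycle through the compressor must contain that pipe, and there is only one reference node.

\section{Uniqueness of the GF Solution}\label{sec:unique}
For a set of nodes $\mcS$, the \emph{cut} $\partial\mcS$ consists of the edges having exactly one endpoint in $\mcS$. When \eqref{eq:mc} is summed over $\mcS$, the flows on edges with both endpoints in $\mcS$ cancel. Hence the total injection in $\mcS$ equals the net flow leaving through $\partial\mcS$.

\begin{theorem}\label{th:unique}
All solutions of \eqref{eq:G1} have the same pressures and the same flows on lossy pipes. Under Assumption~\ref{as:ideal}, they also have the same compressor flows, so \eqref{eq:G1} has at most one solution.
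\end{theorem}

\begin{proof}
Let $(\bphi,\bpsi)$ and $(\tbphi,\tbpsi)$ solve \eqref{eq:G1}, and suppose that
\[\mcS:=\{n\in\mcN:~\psi_n>\tilde{\psi}_n\}\]
is non-empty. Since $\mcS$ contains no reference node and $\mcG$ is connected, the cut $\partial\mcS$ is non-empty. A compressor $\ell=(m,n)$ has $\psi_n-\tilde{\psi}_n=\alpha_\ell(\psi_m-\tilde{\psi}_m)$, so both or neither of its endpoints lie in $\mcS$. Thus $\partial\mcS$ consists of lossy pipes, which we orient away from $\mcS$. Each $\ell=(m,n)\in\partial\mcS$ has $\psi_m>\tilde{\psi}_m$ and $\psi_n\leq\tilde{\psi}_n$, and so $\phi_\ell>\tilde{\phi}_\ell$ by \eqref{eq:wey}. Summing \eqref{eq:mc} over $\mcS$, where all injections are given, yields the contradiction
\begin{equation}\label{eq:cut}
\sum_{n\in\mcS}q_n=\sum_{\ell\in\partial\mcS}\phi_\ell>\sum_{\ell\in\partial\mcS}\tilde{\phi}_\ell=\sum_{n\in\mcS}q_n .
\end{equation}
Therefore $\bpsi\leq\tbpsi$, and by symmetry $\bpsi=\tbpsi$. By \eqref{eq:wey}, the flows agree on all lossy pipes.

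The edges with $\phi_\ell\neq\tilde{\phi}_\ell$ are then compressors, and so form a forest under Assumption~\ref{as:ideal}. If there is such an edge, the tree containing it has two leaves. At each leaf exactly one term on the right of \eqref{eq:mc} differs between the two solutions, so the injection differs. Both leaves are thus reference nodes, and the path joining them violates Assumption~\ref{as:ideal}.
\end{proof}

For \cite[Th.~1]{SK1}, the first paragraph is already a complete proof, because each compressor there carries the flow of the lossy pipe that follows it.

To see why the cut succeeds where the energy argument fails, subtract \eqref{eq:mc} for the two solutions and sum with weights $s_n$ that vanish on $\mcR$. This gives
\[\sum_{\ell=(m,n)\in\mcP}(s_m-s_n)(\phi_\ell-\tilde{\phi}_\ell)=0 .\]
The energy argument takes $s_n=\psi_n-\tilde{\psi}_n$. A compressor then contributes $(1-\alpha_\ell)s_m(\phi_\ell-\tilde{\phi}_\ell)$, whose sign is unknown. Our proof takes the weights to be the indicator of $\mcS$. A compressor changes the size of a pressure mismatch but not its sign, so its term now vanishes.

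\begin{remark}\label{re:general}
The proof uses only two features of the edge laws: a pipe flow is a strictly increasing function of the inlet pressure and a strictly decreasing function of the outlet pressure; and the outlet pressure of a compressor is a strictly increasing function of its inlet pressure. It thus covers additive compressors, the non-ideal gases of~\cite{SSGZ} on any pressure range where their potential is strictly increasing, and the inclined pipes of~\cite[Eq.~(13)]{SS}.
\end{remark}

\begin{remark}\label{re:monotone}
Let the two solutions have different data, with $\psi_n\leq\tilde{\psi}_n$ on $\mcR$ and $q_n\leq\tilde{q}_n$ outside $\mcR$. The set $\mcS$ still avoids $\mcR$, and \eqref{eq:cut} becomes $\sum_{n\in\mcS}q_n>\sum_{n\in\mcS}\tilde{q}_n$, which is again impossible. Hence $\bpsi\leq\tbpsi$. This recovers for the present model the steady-state pressure ordering of~\cite{VMC}, \cite{MVZ}.
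\end{remark}

\section{MI-SOCP Relaxation}\label{sec:cr}
We next turn to the solver of~\cite{SK1}. Throughout this section $\mcR=\{r\}$, and $\psi_r$ and $\bq$ are given.

\subsection{Problem Reformulation}
For each lossy pipe $\ell=(m,n)$, reference~\cite{SK1} encodes the flow direction by $x_\ell\in\{0,1\}$ and replaces \eqref{eq:wey} with
\begin{subequations}\label{eq:weyr}
\begin{align}
&-M(1-x_\ell)\leq\phi_\ell\leq Mx_\ell\\
&\psi_m-\psi_n-a_\ell\phi_\ell^2\geq -M(1-x_\ell)\\
&\psi_m-\psi_n+a_\ell\phi_\ell^2\leq Mx_\ell .
\end{align}
\end{subequations}
The resulting MI-SOCP is
\begin{align}
\min_{\bphi,\bpsi,\bx}~&~c(\bpsi):=\sum_{(m,n)\in\bmcP_a}|\psi_m-\psi_n|\tag{G2}\label{eq:G2}\\
\mathrm{s.to}~&~\eqref{eq:mc},\eqref{eq:comp},\eqref{eq:weyr}.\notag
\end{align}
As in~\cite{SK1}, the constant $M$ is large enough for \eqref{eq:G2} to be a relaxation of \eqref{eq:G1}. It suffices that the GF solution satisfies $\max\{|\phi_\ell|,2a_\ell\phi_\ell^2\}\leq M$ on all lossy pipes.

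\subsection{Exactness of the Relaxation}
The following conditions and claim are those of~\cite[Th.~2]{SK1}.

\begin{assumption}\label{as:passive}
All edges lying on cycles are lossy pipes.
\end{assumption}

\begin{assumption}\label{as:cactus}
Distinct cycles of $\mcG$ share no edge.
\end{assumption}

\begin{theorem}\label{th:exact}
If Assumptions~\ref{as:passive} and~\ref{as:cactus} hold and $(\bphi,\bpsi)$ solves \eqref{eq:G1}, then every minimizer of \eqref{eq:G2} has flows $\bphi$ and pressures $\bpsi$.
\end{theorem}

The proof is given in the appendix. It borrows from~\cite{SK1} the observation that the cost of a cycle is twice the sum of its positive pressure drops. The proof in~\cite{SK1} corrects the flow on one cycle and then rebuilds the pressures across the network to obtain a cheaper feasible point. This construction can be skipped by comparing the minimizer with the GF solution itself, on all cycles at once.

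\section{Conclusions}
Uniqueness of the steady-state GF solution follows from one mass balance, taken over the nodes where one solution has the higher pressure. Compressors preserve the ordering of pressures and so never enter this balance. Several fixed-pressure nodes and other monotone edge laws are handled by the same argument. Exactness of the MI-SOCP relaxation reduces to one chain of inequalities per cycle. Existence of solutions is a separate question, for which we refer to~\cite{SPS}.

\appendix[Proof of Theorem~\ref{th:exact}]
Let $(\tbphi,\tbpsi)$ be the flows and pressures of a minimizer of \eqref{eq:G2}. For a lossy pipe $\ell=(m,n)$, write $d_\ell:=\psi_m-\psi_n$ and $\tilde{d}_\ell:=\tilde{\psi}_m-\tilde{\psi}_n$. By \eqref{eq:weyr}, either
\begin{equation}\label{eq:either}
\tilde{\phi}_\ell\geq0,~\tilde{d}_\ell\geq a_\ell\tilde{\phi}_\ell^2\quad\text{or}\quad
\tilde{\phi}_\ell\leq0,~\tilde{d}_\ell\leq-a_\ell\tilde{\phi}_\ell^2 .
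\end{equation}
This statement is unaffected by reversing the pipe. It implies
\begin{equation}\label{eq:bounds}
|\tilde{d}_\ell|\geq a_\ell\tilde{\phi}_\ell^2\quad\text{and}\quad[\tilde{d}_\ell]_+\geq a_\ell[\tilde{\phi}_\ell]_+^2 .
\end{equation}
By \eqref{eq:wey}, the pair $(d_\ell,\phi_\ell)$ satisfies both bounds with equality.

The difference $\tbphi-\bphi$ has zero net outflow at every node. Every such vector is a linear combination of unit flows around cycles~\cite[Sec.~14.2]{GR}. Hence $\tilde{\phi}_\ell=\phi_\ell$ on edges outside cycles, and \eqref{eq:bounds} gives $|\tilde{d}_\ell|\geq|d_\ell|$ on the lossy pipes among them.

Consider now a cycle $\mcC$. By Assumptions~\ref{as:passive} and~\ref{as:cactus}, we may orient its edges head to tail, and then $\tilde{\phi}_\ell=\phi_\ell+\lambda_\mcC$ for all $\ell\in\mcC$ and some constant $\lambda_\mcC$. Of the two possible directions, pick one with $\lambda_\mcC\geq0$. Pressure drops sum to zero around $\mcC$, so
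\begin{align*}
\sum_{\ell\in\mcC}|\tilde{d}_\ell|
&=2\sum_{\ell\in\mcC}[\tilde{d}_\ell]_+
\geq2\sum_{\ell\in\mcC}a_\ell[\phi_\ell+\lambda_\mcC]_+^2\\
&\geq2\sum_{\ell\in\mcC}a_\ell[\phi_\ell]_+^2
=2\sum_{\ell\in\mcC}[d_\ell]_+=\sum_{\ell\in\mcC}|d_\ell| .
\end{align*}
Some $\ell\in\mcC$ has $d_\ell\geq0$ and thus $\phi_\ell\geq0$. The second inequality is therefore strict if $\lambda_\mcC>0$.

Adding over all cycles and the remaining lossy pipes gives $c(\tbpsi)\geq c(\bpsi)$. Equality must hold, because $(\bphi,\bpsi)$ is feasible for \eqref{eq:G2}. Hence every $\lambda_\mcC$ is zero and $\tbphi=\bphi$. Now \eqref{eq:bounds} gives $|\tilde{d}_\ell|\geq|d_\ell|$ on every lossy pipe, and these are all equalities since the costs agree. By \eqref{eq:either} the signs agree too, so $\tilde{d}_\ell=d_\ell$. Together with \eqref{eq:comp}, this shows that $\tbpsi-\bpsi$ vanishes at one endpoint of an edge if and only if it vanishes at the other. It vanishes at $r$ and $\mcG$ is connected, so $\tbpsi=\bpsi$.\hfill$\square$

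\end{document}
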